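# Coupled Oscillator Networks with Partial Damping Are Input-to-State Stable Exactly When Their Linear Part Is Hurwitz

Claude

*Autonomous unpublished manuscript*

## Abstract

Stölzle and Della Santina proved that a Coupled Oscillator Network (CON) with tanh coupling is Input-to-State Stable (ISS) if its mass, stiffness and damping matrices are all positive definite. We replace this sufficient condition by an exact one. We assume a positive definite mass, a symmetric stiffness, and a damping matrix with positive semidefinite symmetric part. The coupling may be any layer $A^\top\Gamma\tanh(Ax+b)$ with $\Gamma$ positive and diagonal. We show that (i) the network is ISS with respect to the forcing if and only if the linear system obtained by deleting the tanh layer is Hurwitz. The test does not involve the weights or biases of the layer, and it can hold with a single damper. (ii) When it holds, the gain is linear and the decay exponential if the linearization at the equilibrium is also Hurwitz. Otherwise no linear gain exists, but a Hölder gain and polynomial decay remain. (iii) The test can fail after an arbitrarily small $C^1$ perturbation of tanh. The main step excludes nonlinear oscillations that avoid all dampers, using their Zariski closures and the complex poles of tanh.

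## 1 Introduction

Oscillator networks are used to learn sequences [1] and the latent dynamics of physical systems [2]. For control, one wants the learned model to be ISS [3], so that bounded forcing produces bounded motion and small forcing eventually produces small motion. Stölzle and Della Santina [2, Theorem 2] proved this for their CON model, with a gain of the form $\sqrt{C_1r^2+C_2r}$. Their Lyapunov function needs damping in every direction. Many mechanical systems, however, dissipate energy at only a few places.

With partial damping, the obstacle is a *hidden motion*: an oscillation that never moves a damper. Three lines of earlier work bear on this question.

(i) For linear systems, a classical eigenvector test decides whether hidden motions exist [4, 5]; see [6] for networks. Applied to the linearization of a CON, this test gives only local information.

(ii) For nonlinear networks coupled to heat baths, Cuneo, Eckmann, Hairer and Rey-Bellet [7] propagate the effect of the dampers through the graph. At each step, a node already reached must have exactly one neighbor not yet reached. On a complete graph with $n$ nodes, this requires $n-1$ damped nodes. The criterion of [8] allows some other graphs, but concerns polynomial potentials.

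(iii) ISS criteria for Lur'e systems [9–11] use sector, slope or passivity information about the nonlinearity. Proposition 1 below gives an ISS network that loses stability when tanh is replaced by a nearby odd function with the same sector and slope bounds.

We show that a CON whose linear part is Hurwitz has no hidden motion at any amplitude, whatever its coupling graph. Under the structural assumptions (2) below, this yields a necessary and sufficient condition for ISS (Theorem 2). It also determines exactly when the gain can be linear. The result covers tanh layers of any width, and it covers networks whose linearization at the equilibrium has undamped modes.

The proof shows that one hidden motion would generate a family of them, in which the bias and the energy vary. Such a family either reaches arbitrarily large amplitudes or collapses onto a hypersurface of equilibria. The linear part excludes the first possibility, and the poles of tanh exclude the second.

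We borrow three ideas. Treating activations as additional state variables gives a polynomial system, as in [12]. Studying logarithmic differentials on the Zariski closure of a solution is the method of Ax [13]; see also Rosenlicht [14]. The poles of tanh were used to identify neural networks by Fefferman [15] and by Vlačić and Bölcskei [16].

## 2 Input-to-State Stable (ISS) Coupled Oscillator Networks (CONs) with partial damping

**Formulation.** We consider

$$
M\ddot x+D\dot x+Kx+A^\top\Gamma\tanh(Ax+b)=\tau(t),\qquad x\in\mathbb R^n. \tag{1}
$$

The matrix $A\in\mathbb R^{m\times n}$, with rows $a_j^\top$, and the bias $b\in\mathbb R^m$ are arbitrary. The forcing $\tau$ is measurable and locally essentially bounded. Throughout the paper we assume

$$
M\succ0,\qquad K=K^\top,\qquad R:=\tfrac12(D+D^\top)\succeq0,\qquad \Gamma=\operatorname{diag}(c_1,\dots,c_m)\succ0. \tag{2}
$$

The model of [2], in its $\mathcal W$-coordinates, is the case $A=\Gamma=I$ and $K,D\succ0$, with $\tau=g(u)$. The vector field is analytic and globally Lipschitz in the state, so solutions exist for all time.

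For a symmetric matrix $K$, write

$$
F_K=\begin{bmatrix}0&I\\-M^{-1}K&-M^{-1}D\end{bmatrix}.
$$

We call $F_K$ the *linear part* of (1). It is *Hurwitz* if all its eigenvalues have negative real part. The following test is classical [4, 5].

**Lemma 1.** *The matrix $F_K$ is Hurwitz if and only if $K\succ0$ and $M\ddot x+D\dot x+Kx=0$ has no nonzero solution with $R\dot x\equiv0$. If $K\succ0$ and $F_K$ is not Hurwitz, this equation has a nonzero periodic solution. For symmetric $D$, the matrix $F_K$ is Hurwitz if and only if $K\succ0$ and no eigenvector of $M^{-1}K$ lies in $\ker D$.*

*Proof.* See Appendix B.1. ∎

Suppose $K\succ0$. The potential

$$
U(x)=\tfrac12x^\top Kx+\sum_jc_j\log\cosh(a_j^\top x+b_j)
$$

satisfies $K\preceq\nabla^2U\preceq K+A^\top\Gamma A$. Hence the unforced network has a single equilibrium $(\bar x,0)$. Put

$$
z=(x-\bar x,\dot x),\qquad E(z)=\tfrac12\dot x^\top M\dot x+U(x)-U(\bar x),\qquad \bar K=\nabla^2U(\bar x).
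$$

The energy $E$ lies between two positive multiples of $|z|^2$, where $|\cdot|$ is the Euclidean norm. The linearization at the equilibrium is $F_{\bar K}$, which in general differs from $F_K$.

**Global Asymptotic Stability (GAS) for the unforced system.** When $\tau=0$, we have $\dot E=-\dot x^\top R\dot x$. The next lemma is the central step of the paper.

**Lemma 2.** *Let $F_K$ be Hurwitz. If a solution of (1) with $\tau=0$ satisfies $R\dot x=0$ on an interval of positive length, then it is constant.*

*Proof.* See Appendix A. ∎

**Theorem 1.** *Assume (2) and let $F_K$ be Hurwitz. Then the equilibrium of the unforced network is globally asymptotically stable.*

*Proof.* By Lemma 1, $K\succ0$. Thus $E$ is positive definite, radially unbounded and nonincreasing. By Lemma 2, the only solution that stays in $\{\dot E=0\}$ is $z=0$. LaSalle's invariance principle [17] gives the claim. ∎

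**Global ISS for the forced system.** Let $\|\tau\|_t$ be the essential supremum of $|\tau|$ on $[0,t]$. The network is ISS if there are an unforced equilibrium $(\bar x,0)$ and functions $\beta\in\mathcal{KL}$, $\gamma\in\mathcal K$ such that

$$
|z(t)|\le\beta(|z(0)|,t)+\gamma(\|\tau\|_t) \tag{3}
$$

for all initial states, all forcings and all $t\ge0$.

**Theorem 2.** *Under (2), the following statements are equivalent:*

* *(a) the network (1) is ISS;*
* *(b) every solution with bounded forcing is bounded on $[0,\infty)$;*
* *(c) $F_K$ is Hurwitz.*

*Suppose that they hold.*

*(i) If $F_{\bar K}$ is Hurwitz, then there are $C,\delta>0$ such that (3) holds with*

$$
\beta(s,t)=Cse^{-\delta t},\qquad \gamma(r)=Cr.
$$

*(ii) If $F_{\bar K}$ is not Hurwitz, then there are $C,\kappa>0$ such that (3) holds with*

$$
\beta(s,t)=\frac{Cs}{\big(1+t\min\{1,s^\kappa\}\big)^{1/\kappa}},\qquad \gamma(r)=C\big(r+r^{1/(1+\kappa)}\big).
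$$

*In case (ii), there is also $\delta>0$ such that every gain in (3) satisfies $\gamma(r)\ge\delta\sqrt r$ for small $r$.*

*Proof.* The full proof is in Appendix B.3. Lemma 2 and the Łojasiewicz inequality bound the energy lost in one unit of time from below. Iterating this bound gives the estimates. The negative statements follow from resonant forcing. ∎

The hypotheses of [2] imply case (i), because $R\succ0$. For fully damped networks, the exponential estimate also follows from standard Lyapunov arguments. The substance of Theorem 2 is the case of singular $R$.

## 3 The role of the activation and the size of the gain

In both examples, $n=2$, $b=0$ and

$$
D=\begin{bmatrix}1&-1\\-1&1\end{bmatrix}.
$$

Motions with $x_1=x_2$ are therefore undamped.

**Proposition 1.** *Let $A=\Gamma=I$, $M=\operatorname{diag}(1,2)$ and $K=\operatorname{diag}(1,3)$. This network is ISS and belongs to case (ii) of Theorem 2. There are smooth, odd, bounded functions $\phi$ with $0<\phi'\le1$, arbitrarily close to $\tanh$ in $C^1(\mathbb R)$, such that the network with activation $\phi$ has nonconstant unforced periodic solutions.*

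*Proof.* The eigenvectors of $M^{-1}K=\operatorname{diag}(1,3/2)$ are not in $\ker D$, whereas $M^{-1}\bar K=2I$. Lemma 1 and Theorem 2 give the first claim.

Let $\chi$ be a smooth even function with values in $[0,1]$, supported in $[-\varepsilon,\varepsilon]$ and equal to $1$ near $0$. Define $\phi(0)=0$ and $\phi'=\chi+(1-\chi)\tanh'$. Then $|\phi'-\tanh'|\le\varepsilon^2$ and $|\phi-\tanh|\le\varepsilon^3$. Since $\phi(s)=s$ near $0$, the motion $x_1=x_2=a\cos(\sqrt2\,t)$ is a solution for all small $a$. ∎

The Hölder exponent in case (ii) has no positive lower bound over the class (1), even for two oscillators.

**Proposition 2.** *For each $k\ge1$, there is an ISS network (1) with $n=2$ and $m\le k$ for which every gain satisfies $\gamma(r)\ge\delta r^{1/(2k+1)}$ for small $r$, with some $\delta>0$.*

*Proof.* Solve the Vandermonde system

$$
\sum_{j=1}^k\mu_jj^2=1,\qquad \sum_{j=1}^k\mu_jj^{2i}=0\quad(2\le i\le k).
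$$

Then $\sum_j\mu_j\,j\tanh(js)=s+O(s^{2k+1})$. Take $M=I$ and give the two oscillators the restoring forces

$$
f_1(s)=s+\sum_{\mu_j>0}\mu_j\,j\tanh(js),\qquad f_2(s)=2s+\sum_{\mu_j<0}|\mu_j|\,j\tanh(js).
$$

This network has the form (1) with $K=\operatorname{diag}(1,2)$, so it is ISS. Moreover, $f_2-f_1=O(s^{2k+1})$.

Let $s(t)$ be the periodic solution of $\ddot s+f_1(s)=0$ with amplitude $\varepsilon$. Then $x=(s,s)$ solves (1) with $\tau=(0,f_2(s)-f_1(s))$. Letting $t\to\infty$ in (3) gives $\varepsilon\le\gamma(C\varepsilon^{2k+1})$. ∎

## 4 Exploiting the criterion for damping design and control

**Corollary 1.** *Let $K\succ0$. The least rank of a symmetric $D\succeq0$ that makes (1) ISS is the largest multiplicity of an eigenvalue of $M^{-1}K$. If no eigenvector of $M^{-1}K$ has first coordinate zero, one damper on the first oscillator suffices.*

*Proof.* By Lemma 1 and Theorem 2, ISS holds exactly when $\ker D$ meets every eigenspace trivially. The codimension of $\ker D$ must therefore be at least the largest multiplicity. A generic subspace of that codimension meets all the finitely many eigenspaces trivially. The last claim is the case $D=e_1e_1^\top$. ∎

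Now consider the potential-compensating controller of [2, Section 5] without its integral term. For a setpoint $x^{\mathrm d}$ and a disturbance $w$, set

$$
\tau=Kx^{\mathrm d}+A^\top\Gamma\tanh(Ax^{\mathrm d}+b)-K_{\mathrm p}(x-x^{\mathrm d})-K_{\mathrm d}\dot x+w,
$$

where $K_{\mathrm p}$ is symmetric and $K_{\mathrm d}\succeq0$.

**Corollary 2.** *If the linear system with matrices $(M,\,D+K_{\mathrm d},\,K+K_{\mathrm p})$ is Hurwitz, then for every setpoint the closed loop is ISS about $(x^{\mathrm d},0)$ with respect to $w$.*

*Proof.* By Lemma 1, $K+K_{\mathrm p}\succ0$. In the coordinate

$$
x'=x-x^{\mathrm d}-(K+K_{\mathrm p})^{-1}A^\top\Gamma\tanh(Ax^{\mathrm d}+b),
$$

the closed loop has the form (1), with these matrices, a shifted bias and forcing $w$. Its unique equilibrium corresponds to $x=x^{\mathrm d}$. Apply Theorem 2. ∎

## 5 Conclusion and Limitations

**Conclusion.** Under (2), ISS of a CON is decided by one linear test on $(M,D,K)$. Once the test holds, the tanh layer can be trained freely, subject to $c_j>0$, without losing ISS. A second linear test, at the equilibrium, decides whether the gain can be linear.

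**Limitations.** Our constants and the exponent $\kappa$ are not explicit, whereas the gain in [2] is. Necessity refers to arbitrary forcing $\tau$. If $\tau=g(u)$ has a restricted range, we claim only sufficiency. Likewise, Theorem 1 gives only a sufficient condition for GAS. We do not treat nonsymmetric stiffness, negative weights $c_j$, or integral action.

## A Appendix on the absence of hidden motions

Throughout this appendix, $F_K$ is Hurwitz, so $K\succ0$. We use two published facts.

**(F1) Real algebraic sets** [18, Sections 2.8 and 3.3]. Let $Z\subset\mathbb R^N$ be an irreducible algebraic set of dimension $d$, and let $f_1,\dots,f_s$ generate its vanishing ideal. Proper algebraic subsets of $Z$ have dimension less than $d$. The Jacobian $\partial f$ has rank at most $N-d$ on $Z$, with equality outside a proper algebraic subset. Points of equality are called regular. Near a regular point, $Z$ is a $d$-dimensional submanifold with tangent space $\ker\partial f$.

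We also recall that the Kähler differentials of the function field $\mathbb R(Z)$ over $\mathbb R$ form the vector space generated by the coordinate differentials, modulo the $df_i$.

**(F2) Logarithmic differentials** [13; 14, Proposition 4]. Let $\mathbb F\supset\mathbb R$ be a field, let $w\in\mathbb F$ and $u_i\in\mathbb F\setminus\{0\}$, and let $\epsilon_i\in\mathbb R$ be linearly independent over $\mathbb Q$. If

$$
dw+\sum_i\epsilon_i\frac{du_i}{u_i}=0
$$

as a Kähler differential over $\mathbb R$, then $dw=0$ and $du_i=0$ for all $i$.

Any real coefficient vector can be written as $\sum_i\epsilon_i\nu^{(i)}$, with rationally independent $\epsilon_i$ and integer vectors $\nu^{(i)}$. Applying (F2) to the corresponding monomials, we see that a relation with arbitrary real coefficients implies $dw=0$ and $\sum_l\nu^{(i)}_l\,du_l/u_l=0$ for each $i$.

### A.1 A polynomial system containing all biases

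Let $G=D-R$, which is skew-symmetric. On $\Omega=\mathbb R^{2n}\times(-1,1)^m\subset\mathbb R^N$, with points $p=(x,v,y)$, consider

$$
\dot x=v,\qquad M\dot v=-Gv-Kx-A^\top\Gamma y,\qquad \dot y_j=(1-y_j^2)\,a_j^\top v. \tag{4}
$$

Put $\theta_j=\operatorname{artanh}y_j$, so that $\dot\theta=Av$. The functions

$$
H=\tfrac12v^\top Mv+\tfrac12x^\top Kx+\sum_jc_j\log\cosh\theta_j,\qquad B=\theta-Ax
$$

are first integrals. The sublevel sets of $H$ are compact in $\Omega$. Hence (4) has a complete analytic flow $\varphi_t$ on $\Omega$ with bounded orbits, and the map

$$
J=(H,B):\Omega\to\mathbb R^{1+m}
$$

is proper.

On the fiber $B=b$, system (4) is the unforced network with bias $b$ and with $D$ replaced by $G$. This fiber contains exactly one equilibrium $\bar p(b)$, which is the unique minimizer of $H$ on it. By the implicit function theorem, $\bar p$ is smooth.

Define $h(b)=H(\bar p(b))$. In the coordinates $(x,v,\theta)$, the function $H$ is strictly convex and $B$ is linear. Therefore $h$ is strictly convex.

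At an equilibrium,

$$
v=0,\qquad x=-K^{-1}A^\top\Gamma\tanh\theta,\qquad b=\theta+AK^{-1}A^\top\Gamma\tanh\theta. \tag{5}
$$

Thus the $\theta$-component $\bar\theta(b)$ of $\bar p(b)$ has a smooth left inverse, and so it is an immersion.

Call an orbit of (4) in $\Omega$ *hidden* if it is nonconstant and $Rv\equiv0$ on it. By analyticity, a counterexample to Lemma 2 satisfies $R\dot x=0$ for all time. It then gives a hidden orbit, with $y=\tanh(Ax+b)$. It suffices to show that no hidden orbit exists.

**Lemma 3.** *There is a constant $C_0$ such that $|(x,v)|\le C_0$ on every hidden orbit. Moreover, $\theta$ is nonconstant on every hidden orbit.*

*Proof.* On a hidden orbit, $Gv=Dv$. Since the orbit is bounded on $\mathbb R$ and $F_K$ is Hurwitz, variation of constants gives

$$
\begin{bmatrix}x(t)\\v(t)\end{bmatrix}=-\int_0^\infty e^{sF_K}\begin{bmatrix}0\\M^{-1}A^\top\Gamma y(t-s)\end{bmatrix}ds.
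$$

The bound follows from $|y_j|<1$. If $\theta$ were constant, this formula would make the whole orbit constant. ∎

### A.2 One hidden orbit generates a family

For $\lambda\in\mathbb R^m$, define

$$
Q(x,v)=\tfrac12v^\top Mv+\tfrac12x^\top Kx+\lambda^\top Ax,\qquad
L(\theta)=\sum_jc_j\log\cosh\theta_j-\lambda^\top\theta.
$$

Then $H-\lambda^\top B=Q+L$, and $L$ is strictly convex.

Call a subspace $\Lambda\subset\mathbb R^m$ *admissible* if it is spanned by integer vectors and there is $v_*\in\mathbb R^n$ with the following property: $Av_*\in\Lambda$, and every coordinate that vanishes at $Av_*$ vanishes on all of $\Lambda$.

**Lemma 4.** *Suppose a hidden orbit exists. Then there are a nonempty union $Y$ of hidden orbits, a vector $\lambda$, and an admissible subspace $\Lambda$ with the following properties. Here $\theta_0,b_0$ denote the values of $\theta,B$ at a point $p_0\in Y$.*

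* *(a) On $Y$, the functions $Q$ and $L$ have constant values $Q_0$ and $L_0$, and $\theta\in\theta_0+\Lambda$.*
* *(b) $J(Y)=\{(e,b):\ b\in b_0+\Lambda,\ \ e=Q_0+L_0+\lambda^\top b>h(b)\}$.*

*Proof.* **Step 1: A minimal algebraic set.** The Zariski closure of an orbit is irreducible, because real-analytic functions on $\mathbb R$ form an integral domain. Choose a hidden orbit whose Zariski closure $Z\subset\mathbb R^N$ has the least possible dimension $d$.

The vanishing ideal of $Z$ contains the entries of $Rv$. It is also closed under differentiation along the polynomial vector field (4). If $f$ belongs to this ideal and $p\in Z\cap\Omega$, then the analytic function $t\mapsto f(\varphi_tp)$ has zero Taylor series. Hence $Z\cap\Omega$ is invariant.

Let $Z^\circ$ be the set of nonequilibrium points of $Z\cap\Omega$. It is open in $Z$ and is a union of hidden orbits. By minimality and (F1), *each of these orbits is Zariski dense in $Z$*. By analyticity, each meets the nonregular points only at a discrete set of times.

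The diffeomorphisms $\varphi_t$ preserve $Z^\circ$ and can move any point of it to a regular point. Thus $Z^\circ$ is a $d$-dimensional submanifold in which regular points are dense. Let $Y$ be a connected component of $Z^\circ$, and fix $p_0\in Y$.

**Step 2: The rank of $J$ is constant.** Let $\omega$ be a one-form whose coefficients become polynomials after multiplication by $\prod_j(1-y_j^2)$. We claim that the following are equivalent:

1. $\omega$ vanishes on $T_pY$ at every point $p$ of one orbit in $Y$;
2. $\omega=0$ as a Kähler differential of $\mathbb R(Z)$;
3. $\omega$ vanishes on $T_pY$ at every $p\in Y$.

Append the coefficient row of $\omega$, with denominators cleared, to the Jacobian in (F1). Consider the minors of order $N-d+1$. Condition 2 says that they vanish on $Z$. At a regular point of $Y$, they vanish exactly when $\omega|_{T_pY}=0$. At a nonregular point, they vanish automatically. Zariski density of the orbit therefore gives $1\Rightarrow2$. Density of regular points gives $2\Rightarrow3$, and $3\Rightarrow1$ is clear.

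Apply this to $\omega=d(\ell^\top J)$ with $\ell\in\mathbb R^{1+m}$. Since $J\circ\varphi_t=J$, if this form vanishes on one tangent space of $Y$, then it vanishes on the tangent spaces along the whole orbit. Consequently,

$$
\mathcal R=\{\ell:\ d(\ell^\top J)|_{T_pY}=0\}
$$

does not depend on $p\in Y$. Therefore $dJ(T_pY)=\mathcal R^\perp$ for all $p\in Y$. Since $Y$ is connected, $J$ is a submersion from $Y$ into the affine space $\mathcal A=J(p_0)+\mathcal R^\perp$.

**Step 3: The image of $J$.** Let

$$
\mathcal O=\mathcal A\cap\{(e,b):e>h(b)\}.
$$

This set is convex, hence connected. Since $Y$ contains no equilibrium, $J(Y)\subset\mathcal O$. By Step 2, $J(Y)$ is open in $\mathcal O$.

It is also closed in $\mathcal O$. Indeed, suppose $p_k\in Y$ and $J(p_k)\to(e,b)\in\mathcal O$. By properness, a subsequence converges to some $p\in Z\cap\Omega$. Since $e>h(b)$, we have $p\in Z^\circ$. Components are closed, so $p\in Y$. We conclude that

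$$
J(Y)=\mathcal O. \tag{6}
$$

If $(1,0)\in\mathcal R^\perp$, then (6) gives hidden orbits with $B=b_0$ and arbitrarily large $H$. This contradicts Lemma 3, since $\theta=Ax+b_0$ on them. Hence $\mathcal R$ contains a vector $(1,-\lambda)$. Define $\Lambda$ by

$$
\Lambda^\perp=\{\mu:(0,\mu)\in\mathcal R\}.
$$

Then

$$
\mathcal R^\perp=\{(\lambda^\top\xi,\xi):\xi\in\Lambda\}. \tag{7}
$$

**Step 4: Separating the logarithms.** By Step 2, $dQ+dL=0$ as a Kähler differential. Here $Q$ is a polynomial, and

$$
dL=-\sum_j\left(\frac{c_j+\lambda_j}{2}\,\frac{d(1+y_j)}{1+y_j}+\frac{c_j-\lambda_j}{2}\,\frac{d(1-y_j)}{1-y_j}\right).
$$

By (F2), $dQ=0$, and so $dL=0$. Step 2 now shows that $Q$ and $L$ are constant on $Y$. Together with (6) and (7), this proves (b).

Put $q_j=e^{2\theta_j}=(1+y_j)/(1-y_j)$. For $\mu\in\Lambda^\perp$, we have the relation

$$
\tfrac12\sum_j\mu_j\frac{dq_j}{q_j}-d(\mu^\top Ax)=0.
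$$

By (F2) and Step 2, $\mu$ is a real linear combination of integer vectors $\nu$ for which $\nu^\top\theta$ is constant on $Y$. In particular, $\theta\in\theta_0+\Lambda$ on $Y$. This proves (a).

For each such $\nu$, the polynomial $\nu^\top Ax=\nu^\top\theta-\nu^\top B$ is constant on an orbit in $Y$, and hence on $Z$. Thus $\nu^\top B$ is constant on $Y$, which means that $\nu\in\Lambda^\perp$. So $\Lambda^\perp$ is spanned by integer vectors, and the same follows for $\Lambda$.

Finally, fix an orbit in $Y$. Along it, $Av=\dot\theta\in\Lambda$. If $a_j^\top v\equiv0$ there, then $y_j$ and $a_j^\top x$ are constant on the orbit, and hence on $Z$. In that case $B_j$ is constant on $Y$, so the $j$th coordinate vanishes on $\Lambda$. By analyticity, all the remaining functions $a_j^\top v$ are nonzero at some common time. The velocity at that time serves as $v_*$, so $\Lambda$ is admissible. ∎

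### A.3 An obstruction from the poles of tanh

Define

$$
P(\theta)=(\Gamma\tanh\theta-\lambda)^\top AK^{-1}A^\top(\Gamma\tanh\theta-\lambda).
$$

We use the same formula, without complex conjugation, for complex arguments.

**Lemma 5.** *Let $\Lambda$ be admissible with $\dim\Lambda\ge2$, and let $\nabla L(\theta_*)\notin\Lambda^\perp$. Then $P$ is not constant on any neighborhood of $\theta_*$ in the level set $\{\theta\in\theta_*+\Lambda:L(\theta)=L(\theta_*)\}$.*

*Proof.* **Step 1: A rational plane.** Approximate $Av_*$ by a rational vector of $\Lambda$ and clear denominators. By admissibility, this gives a nonzero integer vector $\xi\in\Lambda$ with $\operatorname{sign}\xi_l=\operatorname{sign}(a_l^\top v_*)$ for all $l$.

For any nonempty $I\subset\{l:\xi_l\ne0\}$, the real vector $w_I=\sum_{l\in I}c_la_l/\xi_l$ satisfies $w_I^\top v_*>0$. Hence

$$
w_I^\top K^{-1}w_I>0. \tag{8}
$$

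Choose an integer vector $\eta\in\Lambda$, independent of $\xi$, with $\eta^\top\nabla L(\theta_*)\ne0$. On the plane $\theta=\theta_*+s_1\xi+s_2\eta$, put $u_i=e^{2s_i}$. Then

$$
q_l=e^{2\theta_{*,l}}\,u_1^{\xi_l}u_2^{\eta_l},\qquad y_l=\tanh\theta_l=\frac{q_l-1}{q_l+1}.
$$

Thus $P$ is a rational function of $(u_1,u_2)$. Fix an index $j$ with $\xi_j\ne0$.

**Step 2: This rational function is not constant.** Set $s_2=0$ and choose a complex value $s_1=s_*$ at which $q_j=-1$. Let $I$ be the set of indices with $q_l=-1$ at that point. For $l\in I$ we have $\xi_l\ne0$, since otherwise $q_l$ would be a positive constant on this line.

With $\zeta=s_1-s_*$, we have $y_l=\coth(\xi_l\zeta)$ for $l\in I$. The other $y_l$ are finite at $\zeta=0$. Therefore $\zeta^2P\to w_I^\top K^{-1}w_I$ as $\zeta\to0$, and $P$ has a pole by (8).

**Step 3: An algebraic level curve.** Near $\theta_*$, the level set of $L$ in the plane is a regular analytic arc. By strict convexity it contains no line segment, so $\theta_j$ is nonconstant on every subarc.

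Suppose $P$ equals a constant $P_0$ on such an arc. By Step 2, the image of the arc in the variables $(u_1,u_2)$ lies in the zero set of a nonzero polynomial. By analyticity, it lies in one irreducible complex component. Let $X$ be the compact connected Riemann surface that normalizes the projective closure of this component. A subarc lifts to $X$.

The functions $u_1$, $u_2$, $q_l$ and $1+q_l$ are meromorphic on $X$. None is identically zero, since all are positive on the arc. By the identity theorem, on all of $X$ we have $P=P_0$ and

$$
dL=\sum_lc_l\frac{dq_l}{1+q_l}-\sum_l\frac{c_l+\lambda_l}{2}\,\frac{dq_l}{q_l}=0. \tag{9}
$$

**Step 4: A pole on the curve.** Since $q_j$ is nonconstant, it takes the value $-1$ at some $\mathfrak p\in X$. Now let $I=\{l:q_l(\mathfrak p)=-1\}$, and let $o_i=\operatorname{ord}_{\mathfrak p}u_i$.

If $o_1=o_2=0$, every $q_l$ is finite and nonzero at $\mathfrak p$. The residue of the form in (9) is then

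$$
\sum_{l\in I}c_l\operatorname{ord}_{\mathfrak p}(1+q_l)>0,
$$

which is impossible. Hence $(o_1,o_2)\ne0$.

For $l\in I$, we have $\xi_lo_1+\eta_lo_2=\operatorname{ord}_{\mathfrak p}q_l=0$. Also $(\xi_l,\eta_l)\ne0$, since otherwise $q_l$ would be a positive constant. All these vectors are therefore nonzero multiples of $(\xi_j,\eta_j)$. It follows that

$$
\xi_l\ne0,\qquad \frac{dq_l}{q_l}=\frac{\xi_l}{\xi_j}\,\frac{dq_j}{q_j}\qquad(l\in I).
$$

Near $\mathfrak p$, define $\zeta=(2\xi_j)^{-1}\log(-q_j)$, using the branch with $\zeta(\mathfrak p)=0$. For $l\in I$, we obtain $q_l=-e^{2\xi_l\zeta}$ and $y_l=\coth(\xi_l\zeta)$. Every other $y_l$ is finite at $\mathfrak p$, including when $q_l(\mathfrak p)$ is $0$ or $\infty$. By (8),

$$
\zeta^2P\longrightarrow w_I^\top K^{-1}w_I>0\quad\text{at }\mathfrak p.
$$

This contradicts $P=P_0$. ∎

### A.4 Proof of Lemma 2

Suppose a hidden orbit exists. Take $Y$, $\lambda$ and $\Lambda$ from Lemma 4, and put $k=\dim\Lambda$.

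**Step 1: Two hypersurfaces.** Define

$$
S=\{\theta\in\theta_0+\Lambda:L(\theta)=L_0\},\qquad
\Sigma=\{b\in b_0+\Lambda:h(b)-\lambda^\top b=Q_0+L_0\}.
$$

By Lemmas 3 and 4(a), $S$ contains a nonconstant continuous curve. A strictly convex function takes each value at most twice on a line, so $k\ge2$. On an affine space, its only possible critical point is its unique minimizer. Since $S$ has more than one point, it is a regular level set, of dimension $k-1$.

By Lemma 4(b), the strictly convex function $h(b)-\lambda^\top b$ is less than $Q_0+L_0$ at $b_0$. It is unbounded above on every line. Hence $\Sigma$ is a nonempty regular level set, also of dimension $k-1$.

**Step 2: The family accumulates on equilibria.** Let $b\in\Sigma$, and take $b_i\to b$ in the segment $[b_0,b)$. By convexity and Lemma 4(b), there are $p_i\in Y$ with

$$
J(p_i)=(Q_0+L_0+\lambda^\top b_i,\ b_i)\longrightarrow(h(b),b).
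$$

By properness, a subsequence converges in $\Omega$. Its limit minimizes $H$ on the fiber $B=b$, so it equals $\bar p(b)$. Lemma 4(a) and continuity give

$$
\bar\theta(b)\in S,\qquad Q(\bar p(b))=Q_0.
$$

**Step 3: Conclusion.** The map $\bar\theta:\Sigma\to S$ is an immersion between manifolds of equal dimension. Its image is therefore a nonempty open subset of $S$. By (5), at every equilibrium

$$
2Q=P(\theta)-\lambda^\top AK^{-1}A^\top\lambda.
$$

So $P$ is constant on this open subset, which contradicts Lemma 5. No hidden orbit exists. ∎

## B Appendix on the proof of Input-to-State Stability

### B.1 Proof of Lemma 1

The linear energy $\tfrac12\dot x^\top M\dot x+\tfrac12x^\top Kx$ has derivative $-\dot x^\top R\dot x\le0$. If $F_K$ is Hurwitz, this energy decreases to zero along every solution. It is therefore nonnegative, so $K\succeq0$. Since $F_K$ is invertible, $K\succ0$. A solution with $R\dot x\equiv0$ has constant energy and must then be zero.

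Conversely, let $K\succ0$. All solutions are bounded in forward time, and $0$ is not an eigenvalue of $F_K$. If $F_K$ is not Hurwitz, it therefore has an eigenvalue $i\omega$ with real $\omega\ne0$. This gives a nonzero periodic solution $\operatorname{Re}(e^{i\omega t}w)$. Its energy is periodic and nonincreasing, so $R\dot x\equiv0$.

For symmetric $D$, such a solution satisfies $Dw=0$ and $Kw=\omega^2Mw$. Conversely, an eigenvector of $M^{-1}K$ in $\ker D$ gives a periodic solution. ∎

### B.2 Dissipation over one unit of time

Let $F_K$ be Hurwitz, and let $\Phi_t$ be the unforced flow of (1) in the coordinate $z$. Define

$$
\Delta(z)=E(z)-E(\Phi_1z)=\int_0^1|R^{1/2}\dot x(t)|^2\,dt.
$$

Below, $C$ and $\delta$ denote positive constants that depend only on the network and may change from line to line.

**Lemma 6.** *There is $\kappa\ge0$ such that $\Delta(z)\ge\delta\min\{|z|^2,|z|^{2+\kappa}\}$ for all $z$. If $F_{\bar K}$ is Hurwitz, one can take $\kappa=0$.*

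*Proof.* The function $\Delta$ is real analytic. By Lemma 2, it is positive except at $z=0$.

Since tanh is bounded, $\Phi_tz=e^{tF_K}z+O(1)$, uniformly in $z$ and $t\in[0,1]$. By Lemma 1, the dissipation integral for the linear flow $e^{tF_K}$ is a positive definite quadratic form in $z$. The triangle inequality in $L^2(0,1)$ gives $\sqrt{\Delta(z)}\ge\delta|z|-C$. Together with compactness, this yields $\Delta(z)\ge\delta|z|^2$ for $|z|\ge1$.

The Łojasiewicz inequality [19] states that, on a compact set, the absolute value of a real-analytic function with nonempty zero set is at least a positive multiple of some power of the distance to that zero set. Hence $\Delta(z)\ge\delta|z|^{2+\kappa}$ for $|z|\le1$, with some $\kappa>0$.

If $F_{\bar K}$ is Hurwitz, use $\Phi_tz=e^{tF_{\bar K}}z+O(|z|^2)$ instead. Lemma 1, applied to $\bar K$, gives $\sqrt{\Delta(z)}\ge\delta|z|-C|z|^2$ near $0$. Compactness then gives the claim with $\kappa=0$. ∎

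### B.3 Proof of Theorem 2

**Step 1: Necessity.** Clearly (a) implies (b). Suppose (c) fails. Then $(s^2M+sD+K)w=0$ for some complex $w\ne0$ and some $s$ with $\operatorname{Re}s\ge0$. Set $x(t)=e^{st}w$ if $\operatorname{Re}s>0$, and $x(t)=te^{st}w$ if $\operatorname{Re}s=0$.

In both cases $x$ is unbounded, while $M\ddot x+D\dot x+Kx$ is bounded. The real or the imaginary part of $x$ has the same two properties. Substituting that part into (1) defines a forcing $\tau$, which is bounded because tanh is bounded. Thus (b) fails.

**Step 2: A scalar recursion.** Assume (c), and put $V=\sqrt E$. The function $V$ is comparable to $|z|$. It is globally Lipschitz, because $|\nabla E(z)|\le C|z|$.

Fix $t\ge0$ and let $r=\|\tau\|_t$. For integers $k\ge0$ and $s\in[0,1]$ with $k+s\le t$, Gronwall's inequality gives

$$
|z(k+s)-\Phi_sz(k)|\le Cr. \tag{10}
$$

For $z\ne0$, we also have $V(z)-V(\Phi_1z)\ge\Delta(z)/(2V(z))$. Write $V_k=V(z(k))$. Lemma 6 and (10) give, for $k+1\le t$,

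$$
V_{k+1}\le T(V_k),\qquad T(s)=s-2\alpha(s)+C_1r,\qquad \alpha(s)=\delta_1\min\{s,s^{1+\kappa}\},
$$

with constants $C_1,\delta_1>0$. Decrease $\delta_1$ so that $2\delta_1(1+\kappa)\le1$. Then $T$ is nondecreasing.

**Step 3: The estimates.** Put $\rho=\alpha^{-1}(C_1r)$, so that $\rho\le C(r+r^{1/(1+\kappa)})$. Let $\sigma$ solve $\dot\sigma=-\alpha(\sigma)$ with $\sigma(0)=V_0$. Since $\sigma$ is nonincreasing,

$$
\sigma(k+1)\ge\sigma(k)-\alpha(\sigma(k)).
$$

We show by induction that $V_k\le\max\{\sigma(k),\rho\}$ for $k\le t$. If $\sigma(k)\ge\rho$, then

$$
V_{k+1}\le T(\sigma(k))\le\sigma(k)-\alpha(\sigma(k))\le\sigma(k+1).
$$

If $\sigma(k)<\rho$, then $V_{k+1}\le T(\rho)\le\rho$.

Take $k=\lfloor t\rfloor$. Since $V$ does not increase along $\Phi_s$, (10) yields

$$
|z(t)|\le C\sigma(\lfloor t\rfloor)+C\big(r+r^{1/(1+\kappa)}\big).
$$

If $\kappa=0$, then $\sigma(k)=V_0e^{-\delta_1k}$, which gives (i).

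If $\kappa>0$, then $\alpha(s)\ge\delta_1s^{1+\kappa}/\max\{1,V_0^\kappa\}$ for $0\le s\le V_0$. Integration gives

$$
\sigma(k)\le V_0\big(1+\kappa\delta_1k\min\{1,V_0^\kappa\}\big)^{-1/\kappa}.
$$

Since $V_0$ is comparable to $|z(0)|$ and $\lfloor t\rfloor\ge t-1$, this gives the estimate in (ii) after enlarging $C$. In either case, (c) implies (a).

**Step 4: The lower bound on the gain.** Suppose $F_{\bar K}$ is not Hurwitz. Since $\bar K\succ0$, Lemma 1 gives a nonzero periodic solution $w$ of $M\ddot w+D\dot w+\bar Kw=0$. The motion $x=\bar x+\varepsilon w$ solves (1) with

$$
\tau=\nabla U(\bar x+\varepsilon w)-\varepsilon\bar Kw=O(\varepsilon^2),
$$

uniformly in time. Letting $t\to\infty$ in (3) gives $\varepsilon\max_t|w(t)|\le\gamma(C\varepsilon^2)$. Hence $\gamma(r)\ge\delta\sqrt r$ for small $r$. ∎
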